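# Reweighting Edges Bounds the Graph Roughness Functional at Smaller Radii, with a Sharp Threshold when $d<4(s-2)$

Claude

*Autonomous unpublished manuscript*

Let $x_1,\dots,x_n$ be independent draws from a distribution $P$ with density $p$ on $\mathcal X\subset\mathbb R^d$, and let $y_i=f(x_i)+\varepsilon_i$ with independent standard normal errors. Write $P_n$ for the empirical measure of the design and $\langle\cdot,\cdot\rangle_n$ for the inner product of $L^2(P_n)$. A radius $r$ and a symmetric weight matrix $W$ determine a graph Laplacian and an order-$s$ roughness functional,

$$L_Wu(x_i)=\frac1{nr^2}\sum_{j=1}^nW_{ij}\big(u(x_i)-u(x_j)\big),\qquad R_s(f;W)=\langle L_W^sf,f\rangle_n .$$

The bias of a graph spectral method is controlled by an estimate of the form

$$\mathbb E\,R_s(f;W)\le C\|f\|_{H^s(\mathcal X)}^2. \tag{1}$$

For the kernel weights $W_{ij}=K_r(x_i,x_j):=r^{-d}K((x_j-x_i)/r)$, the main result of Green's notes [1, Lemma 3] is such an estimate under the condition

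$$r\ge n^{-1/(2(s-1)+d)}. \tag{2}$$

The published form, due to Green, Balakrishnan and Tibshirani [2], assumes that $f$ has zero trace. Shi, Balasubramanian and Polonik [4] adapt the argument to degree-normalized weights. The approximation bound of Rosa and Rousseau [5] on manifolds leads to the same radius, up to logarithms. We know of no published estimate (1) with $s\ge2$ that reaches below (2).

We ask how far (2) can be lowered by choosing the edge weights, while keeping the edges and the unnormalized Laplacian. For an integer $s\ge2$, put

$$r_m=n^{-\frac{s+m-2}{2(m-1)(2(s-m)+d)}}\quad(2\le m\le s-1),\qquad r_\star=\max\{r_1,r_2,\dots,r_{s-1}\}. \tag{3}$$

Here $r_1=(\log n/n)^{1/d}$ is the connectivity scale, except that we set $r_1=(\log^3n/n)^{1/d}$ when $d=4(s-2)$. We prove two results on a bounded Lipschitz domain, for a $C^{s-1}$ density that is bounded below.

- Suppose $r\ge Cr_\star$, and $K$ is nonnegative and bounded below near the origin. Multiplying each kernel weight by a design-dependent factor in $[1-\epsilon,1+\epsilon]$ makes (1) hold for all $f\in H_0^s(\mathcal X)$ (Theorem 1).
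- Suppose $d<4(s-2)$, and $r=o(r_\star)$ lies above the connectivity scale. Then (1) fails for every choice of weights comparable to the kernel weights (Theorem 2).

We have $r_m>n^{-1/d}$ exactly when $d<4(m-1)$. So the threshold is sharp up to a constant when $d<4(s-2)$, and the connectivity scale suffices when $d>4(s-2)$. When $d=4(s-2)$, a factor $(\log n)^{2/d}$ above the connectivity scale is left open.

In every case $r_\star$ is polynomially smaller than (2). The table compares the exponents of $1/n$ in (2) and (3), ignoring the logarithm when $s=2$.

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $s=2$ | $1/3\to1$ | $1/4\to1/2$ | $1/5\to1/3$ |
| $s=3$ | $1/5\to1/2$ | $1/6\to3/8$ | $1/7\to3/10$ |
| $s=4$ | $1/7\to2/5$ | $1/8\to5/16$ | $1/9\to1/4$ |

The proofs borrow three ideas. The link between symmetric difference operators and quadrature, and symmetrization through least squares fits, come from summation-by-parts and conservative meshfree schemes [6, 7]. Those schemes choose vertex masses to form a quadrature rule. In $R_s$ every mass is $1/n$, and this constraint produces (3). Correcting sampling fluctuations one dyadic scale at a time goes back to Ajtai, Komlós and Tusnády [8]. The regularity argument behind Theorem 2 is a Campanato iteration driven by compactness, in the manner of Avellaneda and Lin [9].

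## 1 Bounding the Roughness Functional when the Weights are Adjusted

### 1.1 Assumptions and notation

Throughout, $s\ge2$ is an integer.

**(A1)** $\mathcal X$ is a bounded Lipschitz domain, $p\ge p_{\min}>0$ on $\mathcal X$, and $\|p\|_{C^{s-1}(\mathcal X)}\le p_{\max}$.

**(A2)** $K$ is even and measurable, and $K_{\min}\mathbf 1\{\|z\|\le1/2\}\le K(z)\le K_{\max}\mathbf 1\{\|z\|\le1\}$ with $K_{\min}>0$.

The lower bounds on $p$ and $K$ are absent from [1], but are of the kind assumed in [2, 3].

The space $H_0^s(\mathcal X)$ is the closure of $C_c^\infty(\mathcal X)$ in $H^s(\mathcal X)$. We write $\mathcal P_k$ for the polynomials of degree at most $k$, with $\mathcal P_{-1}=\{0\}$, and $D(x)=\operatorname{dist}(x,\mathcal X^c)$. Also

$$\ell=\frac r{4\sqrt d},\qquad \delta(h)=(nh^d)^{-1/2},\qquad \tau(h)=\sqrt{\log n}\;\delta(h).$$

Cubes are axis-parallel. Constants $c,C$ may depend on $s,d,\mathcal X$ and the constants in the assumptions, but not on $n$, $r$ or $f$.

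### 1.2 The upper bound

**Theorem 1.** *Assume (A1) and (A2), and let $0<\epsilon\le1/2$. There is a constant $C_\epsilon$ such that, for all large $n$ and all $C_\epsilon r_\star\le r\le1$, there is a symmetric matrix $W$ with*

$$|W_{ij}-K_r(x_i,x_j)|\le\epsilon K_r(x_i,x_j)\quad\text{for all }i,j \tag{4}$$

*and*

$$\mathbb E\,R_s(f;W)\le C\|f\|^2_{H^s(\mathcal X)}\quad\text{for all }f\in H_0^s(\mathcal X).$$

*The matrix $W$ is a measurable function of the design. The rule defining it uses $\mathcal X,K,s,r,\epsilon,p_{\min},p_{\max}$, but neither $p$ nor $f$.*

The notes [1] impose no boundary condition on $f$. Lemma 6 shows that some such condition is needed for all weights satisfying (4), including the kernel weights themselves.

Theorem 1 rests on the following lemma. It says that, away from the boundary, $L_W$ can be made to act on polynomials like a differential operator with regular coefficients.

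**Lemma 1.** *Under the conditions of Theorem 1, there are a matrix $W$ satisfying (4), given by a rule as described there, and an event $\mathcal G$ with $\mathbb P(\mathcal G^c\mid x_i)\le n^{-3s}$ for every $i$, with the following properties.*

*On $\mathcal G$ we have $\max_i\sum_jW_{ij}\le Cn$, and there is an operator $M=\sum_{1\le|\alpha|\le s-1}M_\alpha\partial^\alpha$ with coefficients in $C^{s-2}(\{D>r\})$. For each $x$ with $D(x)\ge30sr$ there is a random variable $Z\ge1$, with $\mathbb E[Z^s\mathbf 1_{\mathcal G}]\le C$, such that on $\mathcal G$*

$$|\partial^\gamma M_\alpha|\le Z\,D(x)^{|\alpha|-2-|\gamma|}\quad\text{on }B(x,sr),\qquad|\gamma|\le s-2, \tag{5}$$

*and, for all $g\in\mathcal P_{s-1}$ and $x_i\in B(x,sr)$,*

$$|L_Wg(x_i)-Mg(x_i)|\le Z\,r^{s-2}\sum_\alpha D(x)^{|\alpha|-s}|\partial^\alpha g(x)|. \tag{6}$$

The radii $r_m$ can be read off informally. At scale $h$ the empirical density fluctuates by $\delta(h)$, and symmetry of $W$ passes this fluctuation to the coefficients of $L_W$. Coefficients of order $m$ can tolerate it only when $\delta(h)\le h^{s-m}$. At smaller scales it must be moved into coefficients of higher order, up to order $2m$. This changes the weights by a relative amount $\delta(h)(h/r)^{2m-2}$. Requiring that amount to be small when $\delta(h)=h^{s-m}$ gives $r\gtrsim r_m$.

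As a consequence, Laplacian eigenmaps regression attains the minimax rate on these sparser graphs.

**Corollary 1.** *Assume (A1) and (A2). Let $Cr_\star\le r\le n^{-1/(2s+d)}$ with $C$ large, and take $W$ from Theorem 1 with $\epsilon=1/2$. Let $\hat f$ be the projection of $y$ onto the first $\kappa=\lceil n^{d/(2s+d)}\rceil$ eigenvectors of $L_W$. Then $\|\hat f-f\|_n^2=O_{\mathbb P}(n^{-2s/(2s+d)})$, uniformly over the unit ball of $H_0^s(\mathcal X)$.*

*Proof.* Let $W$ first be the weights $r^{-d}\mathbf 1\{\|x_i-x_j\|\le r/2\}$. In our normalization, [3, Lemma 2] states that for $C(\log n/n)^{1/d}\le r\le c$, with probability at least $1-Cne^{-cnr^d}$, the eigenvalues satisfy $\lambda_k\ge c\min\{k^{2/d},r^{-2}\}$ for all $k\ge2$. The weights of Theorem 1 dominate a multiple of these, so they obey the same bound. Given the design, the risk is at most $R_s(f;W)/\lambda_{\kappa+1}^s+\kappa/n$. Now apply Theorem 1 and Markov's inequality. $\square$

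## 2 Bounding the Roughness Functional from Below when the Radius is Small

Fix $0<w_-\le w_+$. Call a symmetric matrix $W$ *admissible* if

$$w_-\mathbf 1\{\|x_i-x_j\|\le r/2\}\le r^dW_{ij}\le w_+\mathbf 1\{\|x_i-x_j\|\le r\}.$$

Fix a closed cube $U$ whose concentric triple $3U$ lies in $\mathcal X$, and a function $\chi\in C_c^\infty(\mathcal X)$ equal to $1$ on $3U$. Our test functions form the finite set $\mathcal F=\{\chi x^\beta:|\beta|\le s-1\}$.

**Theorem 2.** *Assume (A1) and $d<4(s-2)$. There is a constant $C_0$ such that, if $r\ge C_0(\log n/n)^{1/d}$ and $r/r_\star\to0$, then*

$$\inf_{W\ \mathrm{admissible}}\ \max_{f\in\mathcal F}R_s(f;W)\to\infty\quad\text{in probability.}$$

The infimum is taken after the design is drawn, so it covers weights that use both the design and $p$.

To state the main step, define the moments of the weights,

$$\mu_\alpha(x_i)=\frac1{nr^2}\sum_jW_{ij}(x_j-x_i)^\alpha .$$

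For $x_0\in U$, put $Q_h=x_0+[-h,h]^d$ and $[u]_h^2=h^{-d}\int_{Q_h}u^2\,dP_n$. Write $\operatorname{dist}_h$ for distance in this seminorm. Call the design *regular* if

$$|P_n(Q)-P(Q)|\le Ch^d\tau(h)\quad\text{for every cube $Q$ of side }h\in[(\log n/n)^{1/d},1]. \tag{7}$$

**Lemma 2.** *Assume (A1), $s\ge3$ and $r\ge C_0(\log n/n)^{1/d}$. Suppose the design is regular, $W$ is admissible, and $\max_{f\in\mathcal F}R_s(f;W)\le\Lambda$. Let $\varsigma>0$. Then for all $x_0\in U$ outside a set of measure $\varsigma$, all $Cr\le h\le c$, and all $1\le|\alpha|\le s-1$,*

$$[\mu_\alpha]_h\le C,\qquad\operatorname{dist}_h(\mu_\alpha,\mathcal P_0)\le Ch^{1/2},\qquad\operatorname{dist}_h(\mu_\alpha,\mathcal P_{2s})\le Ch^{s-2}. \tag{8}$$

*Here $c$ and $C$ may also depend on $\Lambda,\varsigma,w_\pm,U,\chi$.*

Thus bounded roughness forces the moments to be smooth at most points. When $r=o(r_\star)$, this is incompatible with the symmetry of $W$.

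## 3 Proofs

### 3.1 Proof of Lemma 1

Put $h_1=(\log n/n)^{1/(2(s-1)+d)}$ and $\Delta=h_1^{s-1}=\tau(h_1)$. For $2\le m\le s-1$ put $h_m=n^{-1/(2(s-m)+d)}$. For these $m$ and large $n$,

$$\delta(h_m)=h_m^{s-m}\ge\Delta,\qquad\delta(h_m)h_m^{2m-2}=r_m^{2m-2}. \tag{9}$$

Let $\eta=(r_\star/r)^{1/2}+\Delta\log n$, so that $\tau(\ell)\le C\eta$. No constant below depends on $\epsilon$. By taking $C_\epsilon$ and $n$ large, we may therefore assume that $\eta$ is as small as needed.

If some step of the construction is undefined, or its output violates (4), the rule returns the kernel weights. We will see that neither happens on $\mathcal G$.

**Step 1: Cubes and the event $\mathcal G$.** A *cell* is a half-open cube of the grid $\ell\mathbb Z^d$. A *dyadic cube* is a cube of one of the grids $2^k\ell\mathbb Z^d$, $k\ge0$. A cube $Q$ has center $x_Q$, side $h_Q$ and local coordinate $z_Q=(x-x_Q)/h_Q$.

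Let $\mathcal Q$ be the family of dyadic cubes with $\operatorname{dist}(Q,\mathcal X^c)>4\sqrt d\,h_Q$. It is closed under passing to dyadic children. Its union lies in $\{D>r\}$ and contains $\{D>2r\}$. Its maximal elements are called *roots*. On a root of side $H$ we have $D\asymp H$.

Let $\chi_Q$, indexed by cells, be the tensor B-splines of degree $2s$ in each variable. They are $C^{2s-1}$, are polynomial on each cell, and sum to one. The support of $\chi_Q$ is the cube of side $(2s+1)\ell$ centered at $x_Q$. Let $\mathcal I$ be the set of cells at distance more than $10sr$ from $\mathcal X^c$. A *basic function* is a function $\chi_Qz_Q^\beta$ with $Q\in\mathcal I$ and $|\beta|\le s-1$. Put $N=2sd+3s$.

Write $L_K$ for the Laplacian with kernel weights, and

$$L_Pu(x)=r^{-2}\int(u(x)-u(y))K_r(x,y)\,dP(y).$$

Let $\mathcal G$ be the event on which the following hold.

- **(G1)** $|\int_Qz_Q^\beta\,d(P_n-P)|\le Ch_Q^d\tau(h_Q)$ for $|\beta|\le N$, whenever $Q$ is a cell, a member of $\mathcal Q$, or a cube of the grid $h_1\mathbb Z^d$.
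- **(G2)** $|(L_K-L_P)\varphi(x_i)|\le C\tau(\ell)r^{-2}$ for every basic $\varphi$ and every $i$. The same holds for $\varphi=z_Q^\beta$ when $|\beta|\le s-1$ and $x_i\in Q\in\mathcal I$.
- **(G3)** $|\int\varphi L_P\varphi'\,d(P_n-P)|\le C\tau(\ell)r^{d-2}$ for all basic $\varphi,\varphi'$.

There are polynomially many nontrivial conditions. After normalization, and conditioning on $x_i$ in (G2), each concerns the empirical mean of a bounded function supported on a set of volume $Ch^d$, where $nh^d\ge\log n$. Conditioning on one more design point changes such a mean by $O(1/n)$. Bernstein's inequality therefore gives $\mathbb P(\mathcal G^c\mid x_i)\le n^{-3s}$ for a suitable $C$.

We work on $\mathcal G$ from now on. Every cell holds at most $Cnr^d$ points, so (4) implies $\sum_jW_{ij}\le Cn$.

**Step 2: Estimating the density.** Fix an $L^1$-dense sequence in the class of densities satisfying (A1). Let $\hat p$, with distribution $\hat P$, be its first term such that $|\hat P(Q)-P_n(Q)|\le2Ch_1^d\Delta$ for all cubes of the grid $h_1\mathbb Z^d$. Here $C$ is the constant in (G1), so such a term exists. The averages of $\hat p-p$ over these cubes are $O(\Delta)$.

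Every $x\in\mathcal X$ is the vertex of a cone of fixed shape inside $\mathcal X$. This cone contains a block of $s^d$ grid cubes within distance $Ch_1$ of $x$. On the block, $\hat p-p$ differs by $O(\Delta)$ from its Taylor polynomial of degree $s-2$ at $x$. Such a polynomial is determined by its averages over the cubes of the block. By equivalence of norms,

$$\|\hat p-p\|_\infty\le C\Delta. \tag{10}$$

Let $\hat L=L_{\hat P}$. For $g\in\mathcal P_{s-1}$ we have $\hat Lg=\sum_{1\le|\alpha|\le s-1}M_\alpha^0\partial^\alpha g$, where

$$M_\alpha^0(x)=-\frac{r^{|\alpha|-2}}{\alpha!}\int z^\alpha K(z)\hat p(x+rz)\,dz .$$

Put $\omega_\alpha=r^{(|\alpha|-2)_+}$. On $\{D>r\}$ we have $|\partial^\gamma M^0_\alpha|\le C\omega_\alpha$ for $|\gamma|\le s-2$; for $|\alpha|=1$ this uses the evenness of $K$. Note that $\omega_\alpha\le Ch^{|\alpha|-2}$ whenever $\ell\le h\le C$.

**Step 3: Choosing an order for each cube.** For $Q\in\mathcal Q$ and $|\beta|\le N$, let

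$$A_{Q,\beta}=h_Q^{-d}\int_Qz_Q^\beta\,d(P_n-\hat P).$$

Let $A_Q$ be the maximum of $|A_{Q',\beta}|$ over $\beta$ and over $Q'$ equal to $Q$ or one of its children. Write $\|Y\|_{L^k(\mathcal G)}=(\mathbb E[|Y|^k\mathbf 1_{\mathcal G}])^{1/k}$. By (G1), (10) and Rosenthal's inequality,

$$A_Q\le C(\tau(h_Q)+\Delta),\qquad\|A_Q\|_{L^k(\mathcal G)}\le C_k(\delta(h_Q)+\Delta). \tag{11}$$

Order $1$ is *allowed* at every $Q$. An order $2\le m\le s-1$ is allowed at $Q$ if

$$h_Q\le h_m\quad\text{and}\quad A_Q\le\delta(h_Q)(h_m/h_Q)^{1/4}.$$

Let $m_Q$ be the largest allowed order, and put

$$\epsilon_Q=A_Q(h_Q/\ell)^{2m_Q-2},\qquad\zeta_Q=A_Qh_Q^{m_Q+1-s}.$$

For a cell $Q_0\in\mathcal Q$, let $Z_{Q_0}=1+\sum_{Q\supseteq Q_0}\zeta_Q$, the sum being over $Q\in\mathcal Q$. We claim that

$$\sum_{Q\supseteq Q_0}A_Q\le\sum_{Q\supseteq Q_0}\epsilon_Q\le C\eta,\qquad\|Z_{Q_0}\|_{L^s(\mathcal G)}\le C. \tag{12}$$

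The sums contain at most one cube of each side $h$, and $O(\log n)$ cubes in all. To bound $\sum\epsilon_Q$, group the cubes by $m=m_Q$.

- Cubes with $m=1$ contribute at most $C(\tau(\ell)+\Delta\log n)$.
- If $m\ge2$ and $2m-2<d/2$, then $A_Q\le C\tau(h)$ by (9) and (11). The resulting geometric sum is at most $C\tau(\ell)$.
- If $2m-2=d/2$, the same estimate gives $C\tau(\ell)\log n$. In this case $d\le4(s-2)$, so $r_\star\ge(\log^3n/n)^{1/d}$ for large $n$, and the contribution is at most $C\eta$.
- If $2m-2>d/2$, then $2m-2-d/2-1/4>0$. By (9),
$$\sum_{h\le h_m}\delta(h)(h_m/h)^{1/4}(h/\ell)^{2m-2}\le C\delta(h_m)(h_m/r)^{2m-2}=C(r_m/r)^{2m-2}\le C\eta.$$

Now consider $Z_{Q_0}$. Cubes with $m_Q=s-1$ have $\zeta_Q=A_Q$, and their sum is bounded. For any other cube, $m=m_Q+1\le s-1$ is not allowed, and $\zeta_Q=A_Qh^{m-s}$. Fix $m$.

If $h>h_m$, then (9) and (11) give $\|A_Qh^{m-s}\|_{L^s(\mathcal G)}\le C(h_m/h)^{s-m}$.

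If $h\le h_m$, then $Y=A_Q/\delta(h)$ has bounded moments of every order on $\mathcal G$. When $m$ is not allowed, $Y>(h_m/h)^{1/4}$, and so

$$A_Qh^{m-s}=Y(h_m/h)^{d/2+s-m}\le Y^{2d+4s+1}\,h/h_m .$$

Both bounds sum geometrically over $h$, which proves (12).

**Step 4: Correcting one scale at a time.** We construct a function $\rho$, the operator $M$, and a formally self-adjoint operator $\mathcal B=\sum_{1\le|\alpha|\le2s-2}b_\alpha\partial^\alpha$ with $b_\alpha\in C_c^\infty(\mathcal X)$, such that on $\{D>r\}$:

- **(a)** $c\le\rho\le C$, and $\int_Qq\rho\,dx=\int_Qq\,dP_n$ for every cell $Q\in\mathcal Q$ and $q\in\mathcal P_N$;
- **(b)** $\rho Mg=\hat p\hat Lg+\mathcal Bg$ for $g\in\mathcal P_{s-1}$;
- **(c)** $|b_\alpha|\le C\eta\omega_\alpha$ and $|M_\alpha-M^0_\alpha|\le C\eta\omega_\alpha$;
- **(d)** $|\partial^\gamma M_\alpha|\le CZ_QD^{|\alpha|-2-|\gamma|}$ on every cell $Q\in\mathcal Q$, for $|\gamma|\le s-2$.

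Fix $\phi_\beta\in C_c^\infty((-\frac12,\frac12)^d)$ with $\int\phi_\beta z^{\beta'}dz=\mathbf 1\{\beta=\beta'\}$ for $|\beta|,|\beta'|\le N$. Put

$$\sigma_Q=\sum_\beta A_{Q,\beta}\,\phi_\beta(z_Q),\qquad\psi_Q=\sum_{Q'\text{ child of }Q}\sigma_{Q'}-\sigma_Q ,$$

where $\psi_Q$ is defined when $Q$ is not a cell. The function $\sigma_Q$ has the same moments up to degree $N$ as $(P_n-\hat P)|_Q$. Hence $\psi_Q$ is orthogonal to $\mathcal P_N$. It is smooth and compactly supported in the interior of $Q$, and $|\partial^\gamma\psi_Q|\le C_\gamma A_Qh_Q^{-|\gamma|}$.

Start with

$$\rho=\hat p+\sum_{Q\text{ a root}}\sigma_Q,\qquad\mathcal B=0,\qquad M_\alpha=\hat pM_\alpha^0/\rho.$$

Then (b) holds, and $|M_\alpha-M^0_\alpha|\le C\eta\omega_\alpha$. Process the cubes of $\mathcal Q$ that are not cells, from large to small.

At a cube $Q$ of side $h$, let $\bar M_\alpha$ be the $L^2(Q)$ projection of the current $M_\alpha$ onto $\mathcal P_{s-2}$, and let $S=\max_\alpha\sup_Q|M_\alpha|/\omega_\alpha$. The functions $\psi_Q\bar M_\alpha$ are orthogonal to $\mathcal P_{2m_Q}$. Lemma 3 gives a formally self-adjoint operator $\mathcal B_Q=\sum_{1\le|\alpha|\le2m_Q}b_{Q,\alpha}\partial^\alpha$, with coefficients compactly supported in the interior of $Q$, such that

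$$b_{Q,\alpha}=\psi_Q\bar M_\alpha\qquad(1\le|\alpha|\le m_Q). \tag{13}$$

In the coordinate $z_Q$, the functions $h^{2-|\alpha|}\psi_Q\bar M_\alpha$ lie in a fixed finite-dimensional space and have norm at most $CSA_Q$. We take the output of Lemma 3 to be linear in its data on that space. Then, for $|\gamma|\le s-2$,

$$|\partial^\gamma b_{Q,\alpha}|\le CSA_Qh^{|\alpha|-2-|\gamma|},\qquad|b_{Q,\alpha}|\le CS\epsilon_Q\omega_\alpha . \tag{14}$$

The second bound follows from the first when $2\le|\alpha|\le2m_Q$, and from (13) when $|\alpha|=1$. Set $b_{Q,\alpha}=0$ for $|\alpha|>2m_Q$, and update

$$\rho'=\rho+\psi_Q,\qquad\mathcal B'=\mathcal B+\mathcal B_Q,\qquad M_\alpha'=M_\alpha+\frac{\psi_Q(\bar M_\alpha-M_\alpha)}{\rho'}+\frac{b_{Q,\alpha}-\psi_Q\bar M_\alpha}{\rho'} . \tag{15}$$

Since $\rho'M'_\alpha=\rho M_\alpha+b_{Q,\alpha}$, this preserves (b). It also preserves $C^{s-2}$ regularity.

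On $Q$ we have $\rho'=\hat p+\sum_{Q'}\sigma_{Q'}$, summed over the children. So $c\le\rho'\le C$ and $|\partial^\gamma(1/\rho')|\le Ch^{-|\gamma|}$ there. At the end, $\rho=\hat p+\sigma_Q$ on each cell $Q\in\mathcal Q$, which gives (a).

By (14), the update changes $M_\alpha$ by at most $CS\epsilon_Q\omega_\alpha$. Thus $S$ grows by a factor of at most $1+C\epsilon_Q$ from a cube to its children. By (12) it stays bounded, and summing the changes gives (c).

For (d), let $H$ be the side of the root containing $Q$, and let

$$\mathcal N=\max_{\alpha,\ |\gamma|\le s-2}H^{2+|\gamma|-|\alpha|}\sup_Q|\partial^\gamma M_\alpha| .$$

Initially $\mathcal N\le C$. Polynomial approximation on $Q$ gives

$$|\partial^\gamma(M_\alpha-\bar M_\alpha)|\le Ch^{s-2-|\gamma|}H^{|\alpha|-s}\mathcal N.$$

By the product rule, the first fraction in (15) therefore adds at most $CA_Q\mathcal N$ to $\mathcal N$. The second fraction vanishes for $|\alpha|\le m_Q$. For $|\alpha|>m_Q$, by (14) and $h\le H\le C$, it adds at most

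$$CA_Q(H/h)^{2+|\gamma|-|\alpha|}\le CA_Q(H/h)^{s-m_Q-1}\le C\zeta_Q .$$

So the new value is at most $(1+CA_Q)\mathcal N+C\zeta_Q$. Iterating down to a cell and using (12) proves (d).

**Step 5: Passing to the design points.** For a cell $Q\in\mathcal Q$, let $\Pi_Qu\in\mathcal P_{s-1}$ be the least squares fit to $u$ at the design points in $Q$. By (G1), the Gram matrix $(\ell^{-d}\int_Qz_Q^{\beta+\beta'}dP_n)_{\beta,\beta'}$ has eigenvalues in $[c,C]$. Let $e_i$ be the indicator of $x_i$. Then $\Pi_Qe_i=0$ unless $x_i\in Q$, and its coefficients in $z_Q$ are $O(1/(nr^d))$.

Define

$$Tu=\sum_{Q\in\mathcal I}\chi_Q\Pi_Qu,\qquad\Gamma u(x_i)=\big((M-L_K)\Pi_Qu\big)(x_i)\quad\text{for }x_i\in Q\in\mathcal I,$$

with $\Gamma u=0$ at the other design points. Define two symmetric forms by

$$\begin{aligned}
\mathcal S(\varphi,\varphi')&=\int\varphi\,(\hat p\hat L+\mathcal B)\varphi'\,dx-\langle\varphi,L_K\varphi'\rangle_n,\\
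\mathcal E(u,v)&=\mathcal S(Tu,Tv)+\langle u-Tu,\Gamma v\rangle_n+\langle v-Tv,\Gamma u\rangle_n .
\end{aligned}$$

By (c), (10), (G2) and (G3), we have $|\mathcal S(\varphi,\varphi')|\le C\eta r^{d-2}$ for basic functions, and $|\Gamma e_j|\le C\eta r^{-2}/(nr^d)$. Also $\|e_i-Te_i\|_{L^1(P_n)}\le C/n$. Hence $\mathcal E_{ij}=\mathcal E(e_i,e_j)$ satisfies

$$|\mathcal E_{ij}|\le C\eta\,n^{-2}r^{-d-2}. \tag{16}$$

It vanishes unless $x_i$ and $x_j$ lie in cells of $\mathcal I$ and $\|x_i-x_j\|\le2sr$.

Let $D(x_i)\ge20sr$ and $g\in\mathcal P_{s-1}$. On $B(x_i,3sr)$ we have $Tg=g$ and $\Gamma g=(M-L_K)g$. By (b),

$$\mathcal S(Te_i,Tg)=\int Te_i\cdot Mg\,\rho\,dx-\langle Te_i,L_Kg\rangle_n.$$

The last term of $\mathcal E(e_i,g)$ vanishes, and therefore

$$n\,\mathcal E(e_i,g)=(M-L_K)g(x_i)+n\int Te_i\cdot Mg\,(\rho\,dx-dP_n). \tag{17}$$

**Step 6: Shortening the edges.** The form $\mathcal E$ may join points that are not neighbors in the graph. We replace it by one that does not.

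For linear functionals $a,b$, write $(a\odot b)(u,v)=a(u)b(v)+b(u)a(v)$. Given $i,j$ with $\mathcal E_{ij}\ne0$, choose cells $Q_0\ni x_i,Q_1,\dots,Q_k\ni x_j$ along the segment from $x_i$ to $x_j$, with consecutive cells touching. They lie in $\mathcal Q$, and $k\le C$. Put

$$a_t(u)=\Pi_{Q_t}u(x_i),\quad b_t(u)=\Pi_{Q_t}u(x_j)\quad(0\le t\le k),\qquad a_{-1}(u)=u(x_i),\quad b_{k+1}(u)=u(x_j).$$

In the expansion $\mathcal E=\frac12\sum_{i,j}\mathcal E_{ij}\,a_{-1}\odot b_{k+1}$, replace each $a_{-1}\odot b_{k+1}$ by

$$\sum_{t=-1}^ka_t\odot b_{t+1}-\sum_{t=0}^ka_t\odot b_t,$$

and call the resulting symmetric form $\mathcal E'$. If $g\in\mathcal P_{s-1}$, then $a_t(g)=g(x_i)$ and $b_t(g)=g(x_j)$ for all $t$. The sums telescope, so $\mathcal E'(u,g)=\mathcal E(u,g)$ for every $u$.

The entries of $\mathcal E'$ vanish unless the two points lie in equal or touching cells, and then the points are within distance $r/2$. The entries also satisfy (16). Indeed, a given entry receives $O((nr^d)^2)$ terms in which both functionals are least squares fits, each with coefficient $O((nr^d)^{-2})$. It receives $O(nr^d)$ terms involving $a_{-1}$ or $b_{k+1}$, each with coefficient $O((nr^d)^{-1})$.

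Set

$$W_{ij}=K_r(x_i,x_j)-n^2r^2\mathcal E'_{ij}.$$

By (16) and (A2), this satisfies (4) once $\eta\le c\epsilon$.

**Step 7: The remaining error.** By construction, $L_Wg(x_i)=L_Kg(x_i)+n\mathcal E'(e_i,g-g(x_i))$. Both $M$ and $L_K$ annihilate constants. So for $g\in\mathcal P_{s-1}$ and $D(x_i)\ge20sr$, (17) gives

$$L_Wg(x_i)-Mg(x_i)=n\sum_\alpha\int Te_i\,M_\alpha\,\partial^\alpha g\,(\rho\,dx-dP_n).$$

On each cell $Q$ in the support of $Te_i$, the product $Te_i\,\partial^\alpha g$ is a polynomial of degree at most $N-s$. By (a), we may subtract from $M_\alpha$ its Taylor polynomial of degree $s-3$ on that cell. By (d), the remainder is at most $CZ_Qr^{s-2}D^{|\alpha|-s}$. Moreover $n\int|Te_i|\,(\rho\,dx+dP_n)\le C$.

This gives (6), and (d) gives (5), with $Z=C\max Z_Q$ taken over the boundedly many cells meeting $B(x,2sr)$. The moment bound on $Z$ follows from (12). $\square$

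### 3.2 Proof of Theorem 1

Take $W$ from Lemma 1 and write $L=L_W$. We always have $\|L\|\le Cr^{-d-2}\le Cn^3$. The conditional bound on $\mathbb P(\mathcal G^c)$ then gives $\mathbb E[R_s(f;W)\mathbf 1_{\mathcal G^c}]\le C\|f\|_{L^2}^2$. On $\mathcal G$, the norm of $L$ on $L^2(P_n)$ and on $L^\infty(P_n)$ is at most $Cr^{-2}$.

Extend $f$ by zero, so that $f\in H^s(\mathbb R^d)$. Put

$$G^2=\sum_{|\beta|\le s}D^{2(|\beta|-s)}|\partial^\beta f|^2$$

on $\mathcal X$, and $G=0$ elsewhere. Hardy's inequality for $H_0^s$ on a bounded Lipschitz domain [10, Theorem 1.4.4.4] gives $\|G\|_{L^2}\le C\|f\|_{H^s}$.

**Localization.** Let $q=\lfloor s/2\rfloor$. We have $R_s=\sum_QR_Q$, summed over cells meeting $\mathcal X$, where

$$R_Q(u)=\begin{cases}\dfrac1n\displaystyle\sum_{x_i\in Q}\big(L^qu(x_i)\big)^2,&s\text{ even},\\[3mm]\dfrac1{2n^2r^2}\displaystyle\sum_{x_i\in Q}\sum_jW_{ij}\big(L^qu(x_i)-L^qu(x_j)\big)^2,&s\text{ odd}.\end{cases}$$

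The nonnegative form $R_Q$ depends only on values in $Q^+=B(x_Q,sr)$. Hence $R_Q(u)\le Cr^{-2s}\|u\mathbf 1_{Q^+}\|_n^2$ on $\mathcal G$.

Call $Q$ *deep* if $D(x_Q)\ge30sr$. Let $g_Q$ be the $L^2(Q^+)$ projection of $f$ onto $\mathcal P_{s-1}$ if $Q$ is deep, and $g_Q=0$ otherwise. In both cases

$$\int_{Q^+}(f-g_Q)^2\le Cr^{2s}\int_{Q^+}G^2.$$

For deep cells this is the Bramble–Hilbert lemma, and for the others it holds because $D\le Cr$ on $Q^+$. Consequently

$$\mathbb E[R_Q(f-g_Q)\mathbf 1_{\mathcal G}]\le C\int_{Q^+}G^2. \tag{18}$$

**The polynomial part.** Let $Q$ be deep. Write $D_Q=D(x_Q)$ and $G_Q^2=r^{-d}\int_{Q^+}G^2$, and take $Z$ from Lemma 1 at $x_Q$. Say that $u$ has *type $(t,a)$* on a ball if $u=g+v$ at the design points in the ball, where

$$g\in\mathcal P_{t-1},\qquad|\partial^\beta g(x_Q)|\le aD_Q^{t-|\beta|}\ \text{ for all }\beta,\qquad|v|\le ar^t .$$

By the Bramble–Hilbert bounds on $\partial^\beta(f-g_Q)$ and equivalence of norms on polynomials, $g_Q$ has type $(s,CG_Q)$ on $Q^+$.

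Suppose $u$ has type $(t,a)$ on $B(x_Q,\varrho)\subseteq Q^+$, with $2\le t\le s$. On $B(x_Q,\varrho-r)$ we have $|Lv|\le Car^{t-2}$. By (6), also

$$|Lg-Mg|\le CZar^{s-2}D_Q^{t-s}\le CZar^{t-2}.$$

By (5) and the product rule, $|\partial^\gamma(Mg)|\le CZaD_Q^{t-2-|\gamma|}$ on $Q^+$ for $|\gamma|\le t-2$. Expanding $Mg$ to degree $t-3$ at $x_Q$ shows that $Lu$ has type $(t-2,CZa)$ on $B(x_Q,\varrho-r)$.

Apply this $q$ times. Within distance $r$ of $Q$ when $s$ is odd, $L^qg_Q$ is a constant plus $O(Z^qG_Qr)$. On $Q$ when $s$ is even, it is $O(Z^qG_Q)$. In both cases $R_Q(g_Q)\le Cr^dZ^sG_Q^2$, so

$$\mathbb E[R_Q(g_Q)\mathbf 1_{\mathcal G}]\le C\int_{Q^+}G^2. \tag{19}$$

The balls $Q^+$ have bounded overlap. Summing (18) and (19) and using Hardy's inequality completes the proof. $\square$

### 3.3 Proof of Lemma 2

Write $L=L_W$. We may assume that $r$ is small, since otherwise the range of $h$ can be taken empty. By Lemma 5, the spectrum of $L$ lies in $[0,\lambda_*]$ with $\lambda_*=Cr^{-2}$. For $f\in\mathcal F$ and $0\le t\le s$ we have $\langle L^tf,f\rangle_n\le\|f\|_n^2+\Lambda\le C$. At design points $x\in2U$,

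$$\mu_\alpha(x)=-\sum_{\beta\le\alpha}\binom\alpha\beta(-x)^{\alpha-\beta}\,L(\chi x^\beta)(x). \tag{20}$$

It therefore suffices to prove (8) for each $u=Lf$ with $f\in\mathcal F$, with $\mathcal P_{s-1}$ in place of $\mathcal P_{2s}$. In this proof, a dyadic scale is an integer power of two.

**Step 1: A local spectral filter.** Let $k_0=s+d$. For $h\ge sk_0r$ put $J=\lfloor h/(sk_0r)\rfloor$. Writing $\lambda=\lambda_*\sin^2\omega$, define

$$\Psi(\lambda)=\frac{\sin^2(J\omega)}{J^2\sin^2\omega},\qquad\Phi_h(\lambda)=1-\big(1-\Psi(\lambda)^{k_0}\big)^s .$$

The Fejér kernel $\Psi$ is a polynomial of degree $J-1$ in $\lambda$. On $[0,\lambda_*]$ it satisfies $0\le\Psi\le\min\{1,C/(h^2\lambda)\}$ and $1-\Psi\le Ch^2\lambda$. Hence

$$0\le(h^2\lambda)^k\Phi_h\le C\quad(0\le k\le k_0),\qquad0\le1-\Phi_h\le\min\{1,(Ch^2\lambda)^s\}. \tag{21}$$

We also write $\Phi_h$ for $\Phi_h(L)$. For $k\le k_0$, the operator $L^k\Phi_h$ is a polynomial in $L$ of degree at most $h/r$, so it has range at most $h$. Thus

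$$[(h^2L)^k\Phi_hv]_h\le C[v]_{2h}. \tag{22}$$

**Step 2: Good points.** Let $h$ range over the dyadic scales between $sk_0r$ and a small fixed constant. By (21),

$$\sum_hh^{-2t}(1-\Phi_h(\lambda))^2\le C\lambda^t\qquad(1\le t\le s).$$

By Fubini's theorem, $\int_U[v]_h^2\,dx_0\le2^d\|v\|_n^2$. The Poincaré inequality of Lemma 5 similarly gives

$$\int_U\operatorname{dist}_h(u,\mathcal P_0)^2dx_0\le Ch^2\langle Lu,u\rangle_n\le Ch^2,$$

where we used $s\ge3$. Combining these bounds with the spectral theorem,

$$\int_U\sum_h\left(\frac{[(1-\Phi_h)f]_h^2}{h^{2s}}+\frac{[(1-\Phi_h)u]_h^2}{h^{2s-4}}+\frac{\operatorname{dist}_h(u,\mathcal P_0)^2}h\right)dx_0\le C .$$

By Markov's inequality, for $x_0$ outside a set of measure $\varsigma$, the following hold for all these $h$, all $f\in\mathcal F$, and $u=Lf$:

$$[(1-\Phi_h)f]_h\le Ch^s,\qquad[(1-\Phi_h)u]_h\le Ch^{s-2},\qquad\operatorname{dist}_h(u,\mathcal P_0)\le Ch^{1/2}. \tag{23}$$

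Fix such an $x_0$. Telescoping the means of $u$ over the cubes $Q_h$ gives $[u]_h\le C$. This proves the first two bounds in (8).

Let $a(x_i)$ be the matrix of second moments $\mu_\alpha(x_i)$, $|\alpha|=2$, and let $a_h$ be its empirical mean over $Q_h$. Then $[a-a_h]_h\le Ch^{1/2}$. By Lemma 5, $cI\preceq a_h\preceq CI$.

**Step 3: Approximation by polynomials.** We claim that there is $C_1$ with the following property. For each dyadic $\theta\le1/4$ there is $\nu>0$ such that, for dyadic $h\in[r/\nu,\nu]$,

$$\operatorname{dist}_{\theta h}(v,\mathcal P_{s-1})\le C_1\theta^s\max_{0\le k\le k_0}[(h^2L)^kv]_h\quad\text{for all }v. \tag{24}$$

Suppose this fails for some $\theta$. Then there is a sequence of counterexamples, in which $n,r,W,x_0$ and the design may vary, with $h\to0$ and $r/h\to0$. Normalize so that the maximum in (24) equals one. Use the coordinate $z=(x-x_0)/h$, and let $\tilde P_n$ be the image of $h^{-d}P_n$.

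By (7), along a subsequence $\tilde P_n\to p_\infty dz$ weakly on $[-1,1]^d$ for a constant $p_\infty\in[p_{\min},p_{\max}]$. We may also assume that $a_h\to a_\infty$, and that $((h^2L)^kv)\tilde P_n\to v_kp_\infty dz$ weakly, with $\|v_k\|_{L^2}\le C$.

For $\phi\in C_c^\infty((-1,1)^d)$, Taylor's formula gives

$$h^2L\phi=-h\sum_{|\alpha|=1}\mu_\alpha\partial_z^\alpha\phi-\tfrac12\,a:\nabla_z^2\phi+O(r/h).$$

By Step 2, $[h^2L\phi+\frac12a_\infty:\nabla_z^2\phi]_h\to0$. Since $L$ is symmetric, it follows that $v_{k+1}=-\frac12a_\infty:\nabla^2v_k$ in distributions for $k<k_0$. Interior elliptic regularity and Sobolev embedding now give

$$\|v_0\|_{C^s([-1/2,1/2]^d)}\le C,$$

with $C$ independent of $\theta$.

Next take $\phi=1$ on $[-\frac12,\frac12]^d$, and use the identity

$$\langle L(\phi v),\phi v\rangle_n=\langle Lv,\phi^2v\rangle_n+\frac1{2n^2r^2}\sum_{i,j}W_{ij}\big(\phi(z_i)-\phi(z_j)\big)^2v(x_i)v(x_j).$$

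Its right side is at most $Ch^{d-2}$. Partition $[-\frac12,\frac12]^d$ into cubes of a fixed small side $\sigma$. By the Poincaré inequality, $v$ is within $C\sigma$, in $L^2(\tilde P_n)$, of its empirical means on these cubes. Those means converge to the means of $v_0$. Letting $\sigma\to0$ shows that $v-v_0\to0$ in $L^2(\tilde P_n)$ on $[-\frac12,\frac12]^d$.

The Taylor polynomial of $v_0$ at the origin then gives $\limsup\operatorname{dist}_{\theta h}(v,\mathcal P_{s-1})\le C\theta^s$, with $C$ independent of $\theta$. This is a contradiction if $C_1>C$, and (24) follows.

**Step 4: Iteration.** Let $E(h)=\operatorname{dist}_h(u,\mathcal P_{s-1})$, attained at $q_h$. Let $|q|$ be the largest absolute coefficient of a polynomial $q$ in the monomials $x^\beta$. On $Q_h$,

$$u=q_{2h}+\Phi_h(u-\chi q_{2h})+(1-\Phi_h)u-(1-\Phi_h)(\chi q_{2h}).$$

Apply (24) and (22) to the second term, and (23) to the last two. For dyadic $h\in[r/\nu,\nu]$ this gives

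$$E(\theta h)\le C\theta^sE(2h)+C_\theta\big(h^{s-2}+h^s|q_{2h}|\big). \tag{25}$$

Put $t_k=t_0(\theta/2)^k$ for a small dyadic $t_0$, and $E_k=E(t_k)/t_k^{s-2}$. While $t_k\ge C_\theta r$, equivalence of norms on polynomials (Lemma 5) gives

$$|q_{t_0}|\le Ct_0^{1-s},\qquad|q_{t_{k+1}}-q_{t_k}|\le C_\theta t_k^{1-s}E(t_k)=C_\theta E_k/t_k .$$

Hence $t_k^2|q_{t_k}|\le Ct_0^{3-s}+C_\theta t_0\max_{l\le k}E_l$. Taking $2h=t_k$ in (25), we obtain

$$E_{k+1}\le(C\theta^2+C_\theta t_0)\max_{l\le k}E_l+C_{\theta,t_0}.$$

Choose $\theta$, and then $t_0$, so that the factor in parentheses is at most $1/2$. Then the $E_k$ are bounded. Comparing any $h\in[Cr,t_0]$ with the next larger $t_k$ gives $E(h)\le Ch^{s-2}$. $\square$

### 3.4 Proof of Theorem 2

Since $d<4(s-2)$, we have $s\ge3$, and $r_\star=r_m$ for some fixed $m\in\{2,\dots,s-1\}$ and all large $n$. Put $h=r^{(2m-2)/(s+m-2)}$. Then

$$h\to0,\qquad r/h\to0,\qquad(r/h)^{2m-2}=h^{s-m}=o(\delta(h)). \tag{26}$$

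The last relation is equivalent to $r=o(r_m)$.

Fix a nonzero $\psi\in C_c^\infty((-1,1)^d)$ orthogonal to $\mathcal P_{3s}$. Let $F(z,z')=\sum_{1\le|\alpha|\le m}\psi_\alpha(z)(z'-z)^\alpha$ be the function given by Lemma 4.

**Step 1: Points with a large fluctuation.** For $x_0\in U$, put

$$\xi(\varphi)=\sqrt{n/h^d}\int\varphi\Big(\frac{x-x_0}h\Big)\,d(P_n-P)(x).$$

Let $U_n$ be the set of $x_0\in U$ at which

$$\xi(\partial_1\psi)>1,\qquad|\xi(\partial_l\psi)|<c_2\ \ (l\ge2),\qquad|\xi(z^\beta\psi_\alpha)|<C_2\ \ (|\beta|\le2s,\ 1\le|\alpha|\le m).$$

Choose $c_2$ so small that these inequalities imply

$$\sum_la_{1l}\,\xi(\partial_l\psi)\ge c>0 \tag{27}$$

for every matrix $a$ obeying the ellipticity bounds of Lemma 5.

Since $nh^d\to\infty$, the Lindeberg theorem shows that these finitely many variables are asymptotically centered Gaussian, with covariance $p(x_0)\int\varphi\varphi'$. At two distinct points $x_0$ they are asymptotically independent. The functions $\partial_1\psi,\dots,\partial_d\psi$ are linearly independent, so for large $C_2$ the limiting probability that $x_0\in U_n$ is positive. Computing the first two moments of the measure $|U_n|$ by bounded convergence, we find that $|U_n|\to\pi_0$ in probability, for a constant $\pi_0>0$.

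Suppose the theorem fails. Then for some $\Lambda$, along a subsequence, the infimum is less than $\Lambda$ with probability bounded away from zero. The design is regular with probability tending to one (Lemma 5). So along this subsequence we can fix regular designs with $|U_n|>\pi_0/2$, and admissible matrices $W$ with $\max_{\mathcal F}R_s\le\Lambda$. Apply Lemma 2 with $\varsigma=\pi_0/4$, and pick $x_0\in U_n$ at which (8) holds. The rest of the argument is deterministic.

**Step 2: The constraint imposed by symmetry.** Let $z_i=(x_i-x_0)/h$, let $\tilde P_n$ be the image of $h^{-d}P_n$ in this coordinate, and put $\tilde\mu_\alpha=h^{2-|\alpha|}\mu_\alpha$. Since $W$ is symmetric,

$$\sum_\alpha\int\psi_\alpha\tilde\mu_\alpha\,d\tilde P_n=\frac{h^2}{2n^2r^2h^d}\sum_{i,j}W_{ij}\big(F(z_i,z_j)+F(z_j,z_i)\big).$$

Only pairs in $Q_{2h}$ contribute, and their total weight is at most $Cn^2h^d$. By Lemma 4 and (26),

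$$\Big|\sum_\alpha\int\psi_\alpha\tilde\mu_\alpha\,d\tilde P_n\Big|\le C(r/h)^{2m-2}=Ch^{s-m}. \tag{28}$$

**Step 3: The contradiction.** By (8), there are polynomials $\pi_\alpha\in\mathcal P_{2s}$ in $z$ with

$$[\tilde\mu_\alpha-\pi_\alpha]_h\le Ch^{s-|\alpha|}\le Ch^{s-m}.$$

So (28) still holds, up to the constant, with $\pi_\alpha$ in place of $\tilde\mu_\alpha$.

Each $\psi_\alpha$ is orthogonal to $\mathcal P_{3s}$. Expanding $p$ to degree $s-2$ at $x_0$ therefore gives

$$\int\psi_\alpha(z)\pi_\alpha(z)\,p(x_0+hz)\,dz=O(h^{s-1}).$$

Subtracting this, dividing by $\delta(h)$, and using (26), we obtain

$$\sum_\alpha\xi(\psi_\alpha\pi_\alpha)\to0. \tag{29}$$

For $|\alpha|=1$, (8) gives $[\tilde\mu_\alpha]_h\le Ch$. For $|\alpha|\ge3$, we have $|\tilde\mu_\alpha|\le C(r/h)^{|\alpha|-2}$. In both cases the coefficients of $\pi_\alpha$ tend to zero. For $|\alpha|=2$, (8) shows that $\pi_\alpha$ differs from the corresponding entry of the mean second-moment matrix $a_h$ by a polynomial whose coefficients tend to zero.

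Since $x_0\in U_n$, all the $\xi(z^\beta\psi_\alpha)$ are bounded. The form of the quadratic part of $F$ then gives

$$\sum_\alpha\xi(\psi_\alpha\pi_\alpha)=\frac12\sum_l(a_h)_{1l}\,\xi(\partial_l\psi)+o(1).$$

By (27) this is bounded away from zero, contradicting (29). $\square$

## 4 Auxiliary Results

**Lemma 3.** *Let $Q=(-\frac12,\frac12)^d$ and $m\ge1$. Let $g_\alpha\in C_c^\infty(Q)$, for $1\le|\alpha|\le m$, be orthogonal to $\mathcal P_{2m}$. There is a formally self-adjoint operator $\mathcal B=\sum_{1\le|\alpha|\le2m}b_\alpha\partial^\alpha$, with real $b_\alpha\in C_c^\infty(Q)$ depending linearly on the data, such that $b_\alpha=g_\alpha$ for $1\le|\alpha|\le m$.*

*Proof.* We first recall that a function $g\in C_c^\infty(Q)$ orthogonal to $\mathcal P_{k-1}$ is a sum of $k$-th derivatives of functions in $C_c^\infty(Q)$. Choose $\phi\in C_c^\infty((-\frac12,\frac12))$ with $\int t^l\phi=\mathbf 1\{l=0\}$ for $l<k$. In one variable, for any test function $g$,

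$$g-\sum_{l<k}\Big(\int t^lg\Big)\frac{(-1)^l\phi^{(l)}}{l!}$$

has $k$ vanishing moments, so it is the $k$-th derivative of a compactly supported function. Apply this in each variable in turn. Apart from $k$-th derivatives, what remains is a combination of the functions $(\int z^\beta g)\,\partial^\beta\phi^{\otimes d}$, and those with $|\beta|<k$ vanish.

Use this for $g_\alpha$ with $k=2m+1-|\alpha|$, and integrate by parts. We obtain $v_{\beta\gamma}\in C_c^\infty(Q)$ such that, for smooth $u$ and $w$,

$$\int u\sum_\alpha g_\alpha\partial^\alpha w=\sum_{|\beta|+|\gamma|=2m+1}\int v_{\beta\gamma}\,\partial^\beta u\,\partial^\gamma w .$$

Define $\mathcal B$ by

$$\int u\,\mathcal Bw=\sum_{|\beta|+|\gamma|=2m+1,\ |\gamma|\le m}\int v_{\beta\gamma}\big(\partial^\beta u\,\partial^\gamma w+\partial^\gamma u\,\partial^\beta w\big).$$

This operator is formally self-adjoint and has order at most $2m+1$. A principal part of odd order changes sign under the adjoint, so the order is at most $2m$. For $w\in\mathcal P_m$ the two displays agree. This identifies the coefficients of order at most $m$, including the zero coefficient of order $0$. $\square$

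**Lemma 4.** *Let $m\ge2$ and $\psi\in C_c^\infty(\mathbb R^d)$. There is a function $F(z,z')=\sum_{1\le|\alpha|\le m}\psi_\alpha(z)(z'-z)^\alpha$, each $\psi_\alpha$ being a constant multiple of $\psi$ or of one of its derivatives, such that*

$$|F(z,z')+F(z',z)|\le C\|z'-z\|^{2m}.$$

*With $w=z'-z$, the part of $F$ with $|\alpha|=2$ is $\frac12w_1\,(w\cdot\nabla)\psi(z)$.*

*Proof.* We use Hermite's two-point formula. Let $k=m-1$ and $c_l=\binom kl\frac{(2k-l)!}{(2k)!}$, so that $c_1=1/2$. Integrating by parts $2k+1$ times gives

$$\sum_{l=0}^kc_l\big(\phi^{(l)}(0)-(-1)^l\phi^{(l)}(1)\big)=\frac{(-1)^{k+1}}{(2k)!}\int_0^1t^k(1-t)^k\phi^{(2k+1)}(t)\,dt .$$

Put $F(z,z')=w_1\sum_{l=0}^kc_l(w\cdot\nabla)^l\psi(z)$ and $\phi(t)=\psi(z+tw)$. Then $F(z,z')+F(z',z)$ is $w_1$ times the left side, and the right side is $O(\|w\|^{2m-1})$. $\square$

**Lemma 5.** *Under (A1), the design is regular with probability tending to one. Suppose the design is regular, $C_0(\log n/n)^{1/d}\le r\le c$ with $C_0$ large, and $W$ is admissible. Then:*

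1. *$\sum_jW_{ij}\le Cn$ for all $i$, so $0\preceq L_W\preceq Cr^{-2}I$ and $|\mu_\alpha|\le Cr^{|\alpha|-2}$.*
2. *The second-moment matrix satisfies $cI\preceq a(x_i)\preceq CI$ whenever $D(x_i)>r$.*
3. *For every cube $Q\subset\mathcal X$ of side $h\in[r,1]$, with $\bar u_Q$ the empirical mean of $u$ on $Q$,*
$$\int_Q(u-\bar u_Q)^2dP_n\le\frac{Ch^2}{n^2r^2}\sum_{x_i,x_j\in Q}W_{ij}\big(u(x_i)-u(x_j)\big)^2 .$$
4. *For $Cr\le h\le c$, the seminorm $[\cdot]_h$ on $\mathcal P_{2s}$ is uniformly equivalent to the supremum norm on $Q_h$.*

*Proof.* For (7), apply Bernstein's inequality to the cubes with corners in $n^{-2}\mathbb Z^d$, and approximate other cubes from inside and outside.

When $C_0$ is large, (7) shows that a cube of side $h\in[\ell/2,1]$ contains at most $Cnh^d$ points, and at least $cnh^d$ points if it lies in $\mathcal X$. This gives part 1.

For part 2, let $v$ be a unit vector. The cube of side $\ell$ centered at $x_i+rv/4$ lies in $B(x_i,r/2)$, and $v\cdot(x-x_i)\ge r/8$ on it. So $v^\top a(x_i)v\ge c$.

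For part 3, cut $Q$ into $k^d$ equal cubes of side between $\ell/2$ and $\ell$. Points in equal or adjacent subcubes are joined with weight at least $w_-r^{-d}$. These edges control the variance within each subcube and the differences between the means of adjacent subcubes. Now apply to the means the Poincaré inequality on the grid $\{1,\dots,k\}^d$, whose constant is $Ck^2$.

For part 4, a polynomial in $\mathcal P_{2s}$ has absolute value at least half its supremum on some subcube of $Q_h$ of side $ch$. That subcube contains at least $cnh^d$ points. $\square$

The last lemma explains the boundary condition in Theorem 1. For kernel weights, the underlying blow-up at the boundary is well known; see Zhou and Belkin [11].

**Lemma 6.** *Let $\mathcal X=(0,1)^d$, and let $f$ be the first coordinate function. Under the conditions of Lemma 5, $R_s(f;W)\ge cr^{-s/2}$ for every admissible $W$ and $s\ge2$.*

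*Proof.* Put $g=e^{-f/r}$ and $t_{ij}=(f(x_j)-f(x_i))/r$. The point counts above give

$$\sum_jW_{ij}t_{ij}^2\ge cn,\qquad\langle g,1\rangle_n\ge cr,\qquad\|g\|_n^2\le Cr.$$

Since $e^{-t}-1\ge-t+t^2/3$ for $|t|\le1$,

$$0=-\langle1,L_Wg\rangle_n\ge r^{-1}\langle g,L_Wf\rangle_n+cr^{-2}\langle g,1\rangle_n .$$

Hence $|\langle g,L_Wf\rangle_n|\ge c$, and $R_2(f;W)\ge c/r$ by the Cauchy–Schwarz inequality. Jensen's inequality in the spectral decomposition, together with $\|f\|_n\le1$, gives $R_s\ge R_2^{s/2}$. $\square$

## References

[1] A. Green. Notes for Week 12/7/19 – 12/29/19. January 2020.

[2] A. Green, S. Balakrishnan and R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian Eigenmaps on neighbourhood graphs. *Information and Inference* 12 (2023), 2423–2502.

[3] A. Green, S. Balakrishnan and R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. *AISTATS* 2021. arXiv:2106.01529.

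[4] Z. Shi, K. Balasubramanian and W. Polonik. Adaptive and non-adaptive minimax rates for weighted Laplacian-eigenmap based nonparametric regression. *AISTATS* 2024. arXiv:2311.00140.

[5] P. Rosa and J. Rousseau. Nonparametric regression on random geometric graphs sampled from submanifolds. *Journal of Machine Learning Research* 26 (2025).

[6] J. Hicken, G. Yan and S. Kaur. Constructing stable, high-order finite-difference operators on point clouds over complex geometries. arXiv:2409.00809.

[7] N. Trask, P. Bochev and M. Perego. A conservative, consistent, and scalable meshfree mimetic method. arXiv:1903.04621.

[8] M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica* 4 (1984), 259–264.

[9] M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. *Communications on Pure and Applied Mathematics* 40 (1987), 803–847.

[10] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

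[11] X. Zhou and M. Belkin. Behavior of graph Laplacians on manifolds with boundary. arXiv:1105.3931.
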